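# A sharp seasonal average condition for periodic autoregressions with non-increasing log-concave lag weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic autoregressive models with distributed lags are considered, and we ask how small the seasonal average of the autoregressive coefficient must be to guarantee periodic stationarity. For univariate models with non-increasing log-concave lag weights, an average of at most $\log 2$ implies stationarity in the mean. The constant is best possible, and no positive constant exists if either assumption on the weights is dropped. This extends a cyclic inequality of Sadov from equal weights to the whole class. If the quadratic coefficient of the variance function is at most $1/2$, dividing the bound by $1+w_1/2$, with $w_1$ the first lag weight, also ensures finite variances. This statement fails for every larger quadratic coefficient. For $G$ coupled series with common weights from the same class, the best constant for the spectral radius of the averaged coefficient matrix is $(\log 2)/G$.

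## 1 Introduction

Seasonal time series of infectious disease counts are often analysed with the endemic–epidemic model (Held et al., 2005), whose autoregressive coefficient acts as a time-varying reproduction number. Bracher and Held (2017) embed it in a class of periodic autoregressions with quadratic variance functions. For the univariate model of order $(1,1)$ they obtain explicit product conditions for the existence of periodic means and variances. Their formulas for higher lags and several series presuppose stationarity, although the model they fit to data has both features.

In this article we determine how far an explicit condition can be carried over to distributed lags. With a single lag, the product condition shows that an average reproduction number below one ensures stationarity in the mean. Our main result is that $\log 2$ takes the place of one for the class of all non-increasing log-concave lag weights, which contains the truncated geometric weights of Bracher and Held. The case of equal weights follows from work of Sadov (2016) and Sheremet (2026) on cyclic sums. We reach general weights through a variational argument which also applies to second moments. For negative binomial responses and widely spread weights from this class, it shows that the best constant remains $\log 2$ exactly when the size parameter is at least two.

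Section 2 sets out the model and reviews related work. The bounds and the examples showing their sharpness are stated in Section 3 and discussed for common lag weights in Section 4. Section 5 lists open questions, and proofs are collected in the Appendix.

## 2 The distributed lag model

Let $\mathcal F_{t-1}$ be the history of the process before time $t$. We assume
$$
E(Y_t\mid\mathcal F_{t-1})=\lambda_t=\nu_t+\phi_t\sum_{q=1}^Q w_qY_{t-q},\qquad
\operatorname{var}(Y_t\mid\mathcal F_{t-1})=a_t\lambda_t^2+b_t\lambda_t+c_t. \tag{1}
$$
The parameters $\nu_t>0$ and $\phi_t,a_t,b_t,c_t\ge0$ have period $L$. The weights $w_q\ge0$ sum to one. Negative binomial and gamma responses with size or shape parameter $\psi_t$ have $a_t=1/\psi_t$, while Poisson and Gaussian responses have $a_t=0$. The seasonal average is $\bar\phi=L^{-1}\sum_{t=1}^L\phi_t$.

The weights are *log-concave* if their support is an interval and $w_q^2\ge w_{q-1}w_{q+1}$. Non-increasing log-concave weights have a simple interpretation. If infectivity is constant over an infectious period $T$, then $w_q\propto\operatorname{pr}(T\ge q)$, and log-concavity says that the recovery hazard does not decrease.

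For time-constant parameters, spectral radius conditions for multivariate count models are given by Debaly and Truquet (2019). Second-order conditions for a negative binomial network model appear in Santitissadeekorn (2026). Under seasonal forcing, the time average determines the epidemic threshold when the infectious period is exponential (Grassly and Fraser, 2006; Ma and Ma, 2006). In general the threshold is defined by an eigenvalue problem (Bacaër and Guernaoui, 2006) and is subject to resonance (Bacaër and Abdurahman, 2008).

The closest work concerns the cyclic sums of Shapiro (1954) and Diananda (1959), which are the equal-weight case of
$$
\frac1L\sum_{t=1}^L\frac{x_t}{w_1x_{t-1}+\dots+w_Qx_{t-Q}},\qquad x_t=x_{t+L}>0. \tag{2}
$$
For two equal weights Drinfeld (1971) found the infimum $0.9891\ldots$ over $L$ and $x$. For $Q$ equal weights Sadov (2016) proved the lower bound $Q(2^{1/Q}-1)>\log2$, and Sheremet (2026) showed that $\log2$ is the infimum over all $Q$. Other variants are surveyed in Sadov (2022). Bounding general non-increasing weights by equal ones loses the factor $Qw_1$, which can be arbitrarily large. We are not aware of earlier sharp bounds for the log-concave class, or of versions for second moments.

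## 3 Periodic stationarity and the seasonal average

### 3.1 Definitions and notation

As in the proofs of Bracher and Held (2017), unconditional moments are obtained as limits from a fixed starting value. We take $Y_t=0$ for $t\le0$. By (1),
$$
EY_t=E\lambda_t,\qquad E(Y_tY_s)=E(\lambda_tY_s)\ \ (s<t),\qquad EY_t^2=(1+a_t)E\lambda_t^2+b_tE\lambda_t+c_t. \tag{3}
$$
These recursions have non-negative periodic coefficients. The moments are therefore non-negative and do not decrease when all times are advanced by $L$.

We call the model *periodically stationary in the mean* if its first moments are bounded, and *periodically stationary of second order* if its second moments are bounded too. Bounded moments converge to a periodic solution of the corresponding recursions. If they are unbounded, there is no finite non-negative periodic solution, since it would dominate them.

We write $\phi^*(w)$ for the infimum of $\bar\phi$ over all models with weights $w$, of any period, that are not stationary in the mean.

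**Remark 1.** Suppose that a non-zero $L$-periodic sequence $x_t\ge0$ satisfies
$$
x_t\le\phi_t\sum_qw_qx_{t-q}\quad\text{for all }t. \tag{4}
$$
Then the model is not stationary in the mean. Otherwise let $\mu_t>0$ be the periodic means and $\kappa=\max_t x_t/\mu_t$. At a maximizing $t$, (4) gives the contradiction $\kappa\mu_t\le\kappa(\mu_t-\nu_t)$.

### 3.2 Stationarity in the mean

**Theorem 1.** *If the weights are non-increasing and log-concave and $\bar\phi\le\log2$, then model (1) is periodically stationary in the mean.*

There is no restriction on $L$, $Q$ or the seasonal pattern, and individual coefficients $\phi_t$ may be arbitrarily large. Taking $\phi_t$ to be the $t$th summand in (2) and using Remark 1 shows that *the cyclic average (2) exceeds $\log 2$ for all non-increasing log-concave weights*.

The proof fixes the seasonal pattern and considers the least favourable weights. Their first-order optimality conditions allow them to be replaced by weights that are flat up to some lag and geometric afterwards. The latter can be handled by cutting the time axis into blocks.

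The next theorem shows that the constant cannot be increased and that neither assumption can be omitted.

**Theorem 2.**

*(i) The infimum of $\phi^*(w)$ over equal weights is $\log2$. So is the infimum over truncated geometric weights $w_q\propto(1-p)^{q-1}$, $q\le Q$, with $0<p<1$.*

*(ii) The infimum of $\phi^*(w)$ over all non-increasing weights is zero.*

*(iii) For log-concave weights with a mode at $q_0$, put $A(w)=q_0w_{q_0}+\sum_{q>q_0}w_q$. Then*
$$
\frac{\log2}{A(w)}\le\phi^*(w)\le\frac2{A(w)}.
$$

For equal weights, part (i) restates the results of Sadov and Sheremet. We use the following simple example. Like Sheremet's construction, it has a short season and a lag window slightly longer than the period:
$$
Q=L+m-1,\qquad w_q=\frac1Q,\qquad
\phi_t=\begin{cases}Q\xi,&t=1,\dots,m,\\0,&t=m+1,\dots,L.\end{cases} \tag{5}
$$
For $\xi=2^{1/m}-1$ this model is not stationary in the mean. Part (iii) determines $\phi^*(w)$ within a factor of three for all log-concave weights. A pure delay of $Q$ steps has $A(w)=Q$, so log-concavity alone gives no uniform constant.

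### 3.3 Stationarity of second order

For a given model, the second-order condition of Bracher and Held (2017, Theorem 2) is stricter than their condition for the mean when the $a_t$ are positive. Nevertheless, moderate overdispersion has little effect on the worst case.

**Theorem 3.**

*(i) Let the weights be non-increasing and log-concave and let $a_t\le1/2$ for all $t$. Then model (1) is periodically stationary of second order if*
$$
\bar\phi\le\frac{\log2}{1+w_1/2}.
$$
*For equal weights it suffices that $\bar\phi<\log2$.*

*(ii) Let $a_t\equiv a>1/2$. There is an $\eta>0$ such that, for every sufficiently large $Q$, some model with $Q$ equal weights and $\bar\phi\le\log2-\eta$ is not periodically stationary of second order.*

For equal weights, and for the whole class in the limit $w_1\to0$, the best constants for means and variances thus coincide exactly when $a\le1/2$. The models in part (ii) have finite periodic means by Theorem 1.

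### 3.4 Extension to the case $G>1$

Now consider $G$ series that are conditionally independent given the past, each with a variance function as in (1), and
$$
\boldsymbol\lambda_t=\boldsymbol\nu_t+\boldsymbol\Phi_t\sum_{q=1}^Qw_q\mathbf Y_{t-q}. \tag{6}
$$
The vectors $\boldsymbol\nu_t$ are positive, the matrices $\boldsymbol\Phi_t$ are non-negative, and both are periodic. This is the mean structure fitted by Bracher and Held (2017). Section 3.1 applies componentwise. Let $\rho$ be the spectral radius of $\bar{\boldsymbol\Phi}=L^{-1}\sum_{t=1}^L\boldsymbol\Phi_t$.

**Theorem 4.** *Let the weights be non-increasing and log-concave. Model (6) is periodically stationary in the mean if $\rho<(\log2)/G$, and for each $G$ this constant is best possible. It is periodically stationary of second order if all $a_{gt}\le1/2$ and $(1+w_1/2)\rho<(\log2)/G$.*

The factor $1/G$ arises when transmission moves from one unit to the next. The mechanism is that of dispersal-induced growth (Katriel, 2022).

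## 4 Application to endemic–epidemic lag weights

Bracher and Held (2022) use truncated geometric, linearly decaying and shifted Poisson weights. The first two families are non-increasing and log-concave for all parameter values and truncation points. So is the third when its parameter is at most one. Theorems 1, 3(i) and 4 therefore apply to these weights, and Theorem 2(iii) covers the remaining shifted Poisson weights. For negative binomial responses the variance condition reads $\psi\ge2$. The estimates $10.0$ and $26.0$ in the norovirus study of Bracher and Held (2017) satisfy it.

An average below one can fail to ensure stationarity even in small models. For daily data, take $L=7$ and $m=2$ in (5). Transmission on two consecutive days with $\phi_t=8(\sqrt2-1)$ then gives unbounded means, although $\bar\phi\approx0.947$. For weekly data, $L=52$ and $m=4$ give $\bar\phi\approx0.80$, with 55 lags. Two equal lags already suffice to go below one, since Shapiro's conjectured lower bound of one for (2) fails when $L=52$ (see Sadov, 2016).

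Quickly decaying geometric weights are far from the worst case. For the untruncated weights $p(1-p)^{q-1}$, the expected weighted lag sum obeys a first-order recursion with coefficient $1-p+p\phi_t$. It is bounded when $\bar\phi<1$. Truncation inflates the remaining weights by $\{1-(1-p)^Q\}^{-1}$, so $\phi^*(w)\ge1-(1-p)^Q$. For a univariate model with the norovirus values $p=0.73$ and $Q=5$, this exceeds $0.998$.

## 5 Conclusion and outlook

For non-increasing log-concave lag weights, the seasonal average guarantees stationarity in the mean up to the value $\log2$ and no further. Two questions on second moments remain open. We do not know whether the factor $1+w_1/2$ in Theorem 3(i) can be removed for the whole class, as it can for equal weights. Nor have we determined the best constant when $a>1/2$.

## Appendix A: Proofs

Throughout, $\|X\|=(EX^2)^{1/2}$ and $x_+=\max(x,0)$.

### A.1 Comparison with a multiplicative model

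Let $\varepsilon_t\ge0$ be independent and identically distributed with mean one and variance $\sigma^2$. Define $Y_t'=0$ for $t\le0$ and
$$
Y_t'=\varepsilon_t\lambda'_t,\qquad\lambda_t'=\nu'+\phi_t\sum_qw_qY'_{t-q}.
$$
Induction in (3) gives three comparisons.

- **(C1)** If $\nu'\ge\max\nu_t$, then $EY_t\le EY_t'$.
- **(C2)** Let all $a_t\le\sigma^2=1/2$. Choose $K\ge0$ with $3K\ge b_t$ and $3K^2/2\ge c_t$ for all $t$, so that $EY_t^2\le\frac32E(\lambda_t+K)^2$. If $\nu'\ge K+\max\nu_t$, all first and second moments of $Y$, including mixed ones, are at most those of $Y'$.
- **(C3)** If all $a_t=\sigma^2$ and $\nu'=\min\nu_t$, these moments of $Y$ are at least those of $Y'$.

For a non-negative sequence $k=(k_q)$ and $s<t$, put
$$
Z_{s,t}(k)=\sum_{j\ge0}\ \sum_{s<t_1<\dots<t_j<t}k_{t_1-s}k_{t_2-t_1}\cdots k_{t-t_j}\prod_{i=1}^j\phi_{t_i}\varepsilon_{t_i}.
$$
The term $j=0$ is $k_{t-s}$, and finite vectors $k$ are extended by zeros. Iterating the recursion gives
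$$
Y_t'=\nu'\varepsilon_t+\nu'\phi_t\varepsilon_t\sum_{s=1}^{t-1}\varepsilon_sZ_{s,t}(w).
$$
The variables $\varepsilon_s$, $\varepsilon_t$ and $Z_{s,t}$ are independent. By Minkowski's inequality, $\|Y_t'\|$ is thus bounded if there are constants $K_0$ and $\theta<1$ with
$$
\|Z_{s,t}(w)\|\le K_0\theta^{t-s}\quad\text{for all }s<t. \tag{7}
$$

### A.2 Three lemmas

Let $\mathcal W$ be the compact set of non-increasing log-concave vectors $W\in[0,1]^Q$ with $W_1=1$, and write $|W|=\sum_qW_q$.

The first lemma is the main step. Its use of Jensen's inequality expresses the convexity underlying Kingman (1961), and the perturbation at a knot is familiar from log-concave density estimation (Dümbgen and Rufibach, 2009). Inequality (10) is a discrete counterpart of a consequence of two identities for the mean residual life (Hall and Wellner, 1981; Asadi and Zohrevand, 2007).

**Lemma 1.** *Let $J$ be a polynomial in $Q$ variables with non-negative coefficients, and let $\delta\ge0$. There are an integer $\ell\ge1$ and a real $\tau\ge0$ with $\ell+\tau\le Q$ such that*
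$$
\max_{W\in\mathcal W}J\Big(\frac W{|W|+\delta}\Big)\le J(k),
$$
*where*
$$
k_q=Ce^{-r(q-\ell)_+},\qquad r=\frac2{1+\tau},\qquad C=\frac{e^{\tau/D}}D,\qquad D=\ell+\tau+\delta. \tag{8}
$$

*Proof.* Let $W$ be a maximizer. Let $\ell$ be the last index with $W_\ell=1$, and put $\tau=|W|-\ell$ and $\tilde w=W/D$. If $\tau=0$, then $\tilde w\le k$ and we are done. We may therefore assume $\tau>0$, and also $J(\tilde w)>0$.

On the support of $W$, the sequence $V_q=-\log W_q$ is convex, vanishes up to $\ell$ and has $V_{\ell+1}>0$. Sums over $q$ below run over this support. Write $J(x)=\sum_\alpha J_\alpha x^\alpha$ and give the multi-index $\alpha$ probability $J_\alpha\tilde w^\alpha/J(\tilde w)$. Let $\bar\alpha_q$ be the expectation of $\alpha_q$, which is zero off the support, and put $|\bar\alpha|=\sum_q\bar\alpha_q$.

For $h_q=V_q$ and for $h_q=(q-\ell)_+$, the vector $(W_qe^{-\eta h_q})$ lies in $\mathcal W$ for small $\eta$ of either sign. The derivative of the objective at $\eta=0$ must vanish, so in both cases
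$$
\sum_q\bar\alpha_qh_q=|\bar\alpha|\sum_q\tilde w_qh_q.
$$
Since $\log(k_q/\tilde w_q)=\tau/D+V_q-r(q-\ell)_+$, Jensen's inequality gives
$$
\log\frac{J(k)}{J(\tilde w)}\ge\sum_q\bar\alpha_q\log\frac{k_q}{\tilde w_q}
=\frac{|\bar\alpha|}D\Big\{\tau+\sum_qV_qW_q-r\sum_q(q-\ell)_+W_q\Big\}. \tag{9}
$$

It remains to show that the expression in braces is non-negative. Put $u_j=W_{\ell+j}$ and $R_j=\sum_{i\ge j}u_i$, so that $u_0=1$ and $R_1=\tau$. With sums over those $j\ge1$ for which $u_j>0$,
$$
\sum_q(q-\ell)_+W_q=\sum_jR_j,\qquad\sum_qV_qW_q=\sum_jR_j\log\frac{u_{j-1}}{u_j}.
$$
Log-concavity gives $u_{i+j}\le u_iu_j$, and hence $R_j\le(1+\tau)u_j$. Using $\log x\ge1-1/x$ and $R_j-R_{j+1}=u_j$, we obtain
$$
\begin{aligned}
(1+\tau)\sum_qV_qW_q&\ge\sum_jR_j^2\Big(\frac1{u_j}-\frac1{u_{j-1}}\Big)\\
&=\sum_j\frac{R_j^2-R_{j+1}^2}{u_j}-\tau^2=2\sum_jR_j-\tau(1+\tau).
\end{aligned} \tag{10}
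$$
Dividing by $1+\tau$ shows that the right-hand side of (9) is non-negative. $\square$

The second lemma combines a division into blocks, as in Sadov (2016), with the averaging over block positions that Hoeffding (1963) used for $m$-dependent sums.

**Lemma 2.** *Let $0\le k_q\le Ce^{-r(q-\ell)_+}$ for all $q$, where $C,r>0$ and $\ell\ge1$ is an integer. Put $\beta=1-e^{-r\ell}$. Let either $\sigma^2=0$ and $f(x)=1+x$, or $\sigma^2=1/2$ and $f(x)=e^x$. Then*
$$
\|Z_{s,t}(k)\|\le16\,C\,f(C\bar\phi)^{2L}\left\{\frac{f(C\bar\phi)}{(1+\beta)^{1/\ell}}\right\}^{(1+\beta)(t-s)}.
$$

*Proof.* Put $x_i=C\phi_i$. A *window* is a set of $\ell$ consecutive integers in $\Omega=\{s+1,\dots,t-1\}$. For $S\subseteq\Omega$ let $N(S)$ count the windows disjoint from $S$. A step of length $q$ passes over $(q-\ell)_+$ windows, so
$$
Z_{s,t}(k)\le C\sum_{S\subseteq\Omega}e^{-rN(S)}\prod_{i\in S}x_i\varepsilon_i.
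$$
Sort the windows into classes $\mathcal I_1,\dots,\mathcal I_\ell$ by their first element modulo $\ell$, and split $N=N_1+\dots+N_\ell$ accordingly. Each class consists of at least $(t-s)/\ell-2$ disjoint windows. By convexity, $e^{-rN}\le\ell^{-1}\sum_je^{-r\ell N_j}$. For each $j$ the sum over $S$ factorizes, giving
$$
Z_{s,t}(k)\le\frac C\ell\sum_{j=1}^\ell\ \prod_{I\in\mathcal I_j}(P_I-\beta)\prod_{i\in\Omega\setminus\bigcup\mathcal I_j}(1+x_i\varepsilon_i),
\qquad P_I=\prod_{i\in I}(1+x_i\varepsilon_i). \tag{11}
$$
We claim that
$$
\|P_I-\beta\|\le\Big\{\frac{\prod_{i\in I}f(x_i)}{1+\beta}\Big\}^{1+\beta}. \tag{12}
$$
Bernoulli's inequality gives
$$
x-\beta\le\{x/(1+\beta)\}^{1+\beta}\qquad(x\ge0), \tag{13}
$$
which proves (12) for $\sigma^2=0$.

Now let $\sigma^2=1/2$. With sums and products over $I$, put $u_i=x_i/(1+x_i)$, $M=\sum x_i$ and
$$
B=EP_I=\prod(1+x_i),\qquad R=\frac{EP_I^2}B=B\prod(1+u_i^2/2).
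$$
Then $1\le B\le R$ and $\|P_I-\beta\|^2=\beta^2+B(R-2\beta)$. The expansions $x_i=\sum_{j\ge1}u_i^j$ and $\log(1+x_i)=\sum_{j\ge1}u_i^j/j$ show that
$$
\log R\le M-\tfrac23\sum u_i^3. \tag{14}
$$
If $R\ge2\beta$, then $\|P_I-\beta\|\le R-\beta\le e^M-\beta$, and (13) gives (12).

If $R<2\beta$, put $y=R/(2\beta)\in(1/2,1)$, $d=1-B/R$ and $g=y^2+2y-1>0$. Completing the square in $1-y$ gives
$$
\frac{\|P_I-\beta\|^2}{\beta^2}=y^4+4yd(1-y)-g(1-y)^2\le y^4+\frac{4y^2d^2}g.
$$
We have $0\le d\le\sum u_i^2/2$, so $4d^2\le\sum u_i\sum u_i^3$ by the Cauchy–Schwarz inequality. Moreover,
$$
\sum u_i\le B-1\le2y-1\le y^2g,
$$
where the last step holds because $y^2g-(2y-1)=(y^2+y-1)^2$. Together with (14), this yields
$$
\frac{\|P_I-\beta\|^2}{\beta^2}\le y^4\Big(1+\sum u_i^3\Big)\le\Big(\frac{e^M}{2\beta}\Big)^4.
$$
The left-hand side is also at most one, since $R<2\beta$. Consequently
$$
\|P_I-\beta\|\le\beta\min\Big(1,\frac{e^M}{2\beta}\Big)^2\le\beta\Big(\frac{e^M}{2\beta}\Big)^{1+\beta}\le\Big(\frac{e^M}{1+\beta}\Big)^{1+\beta},
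$$
the last step being (13) at $x=2\beta$. This proves (12).

In both cases $\|1+x_i\varepsilon_i\|\le f(x_i)\le f(x_i)^{1+\beta}$. The factors in each term of (11) are independent, so
$$
\|Z_{s,t}(k)\|\le C\Big\{(1+\beta)^{2-(t-s)/\ell}\prod_{i\in\Omega}f(C\phi_i)\Big\}^{1+\beta}.
$$
Finally, extend $\Omega$ to a whole number of periods. Since $f\ge1$ and $\log f$ is concave, the product is at most $f(C\bar\phi)^{t-s+L}$. The lemma follows because $1+\beta\le2$. $\square$

**Lemma 3.** *Let $\ell\ge1$, $\tau\ge0$, $n=\ell+\tau$ and $z=\ell^{-1}\log\{2-e^{-2\ell/(1+\tau)}\}$. Then*
$$
\text{(a)}\ \ ne^{-\tau/n}(e^z-1)>\log2,\qquad\text{(b)}\ \ (n+\tfrac12)e^{-\tau/(n+1/2)}z>\log2.
$$

*Proof.* Put $N=n+1$ and $y=\ell/N\in[1/N,1)$. Applying $e^x\ge1+x+x^2/2$ at $x=2\ell/(1+\tau)=2y/(1-y)$ gives
$$
\ell z\ge F(y),\qquad F(y)=\log\frac{(1+y)^2}{1+y^2},\qquad F'(y)=\frac{2(1-y)}{1+y+y^2+y^3}.
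$$
Let $H(y)=ye^{1-y}$. The ratio $F'/H'=2e^{y-1}/(1+y+y^2+y^3)$ is strictly decreasing on $(0,1)$, since its logarithmic derivative has the sign of $y^3-2y^2-y$. The function $\Lambda=F/H$ is the average of this ratio over $(0,y)$ with respect to $dH$, so it is strictly decreasing too. Hence
$$
z\ge\frac{\Lambda(y)e^{1-y}}N,\qquad\Lambda(y)>\Lambda(1)=\log2. \tag{15}
$$

For (b), note that $1-y=(1+\tau)/N$. By (15), the logarithm of the left-hand side exceeds $\log\Lambda(y)$ by at least
$$
-\frac1{2N-1}+\frac{1+\tau}N-\frac\tau{N-1/2}=\frac\ell{N(2N-1)}>0.
$$

For (a), integrating $F'(y)\ge2(1-y)^2$ gives $z/2\ge(1-y+y^2/3)/N$. We also use
$$
e^z-1\ge ze^{z/2},\qquad1-y-\frac\tau n=\frac yn,\qquad\log\frac Nn\le\frac1{2n}+\frac1{2N}.
$$
With (15), these show that the logarithm of the left-hand side is at least $\log\Lambda(y)-\Delta$, where
$$
\Delta=\frac{1/2-y}{nN}-\frac{y^2}{3N}.
$$
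If $y\ge1/2$, then $\Delta\le0$ and we are done. Otherwise, $y\ge1/N$ implies
$$
\Delta\le\frac{N-2}{2N^2(N-1)}-\frac1{3N^3}\le\frac1{2N^2}-\frac5{6N^3}\le\frac2{75},
$$
the last maximum being attained at $N=5/2$. In this case
$$
\Lambda(y)\ge\Lambda(1/2)=2e^{-1/2}\log(9/5)>0.713>e^{2/75}\log2,
$$
where the final number is $0.7118\ldots$ This proves (a). $\square$

### A.3 Proof of Theorem 1

Take $\sigma^2=0$ and fix $s<t$. The function $J(k)=EZ_{s,t}(k)^2$ is a polynomial with non-negative coefficients, and $w=W/|W|$ for $W=w/w_1\in\mathcal W$. Lemma 1 with $\delta=0$ gives $\|Z_{s,t}(w)\|\le\|Z_{s,t}(k)\|$ for some $k$ of the form (8).

For this $k$, the ratio in braces in Lemma 2 is $(1+C\bar\phi)e^{-z}$. It is less than one by Lemma 3(a) and $\bar\phi\le\log2$. The pair $(\ell,\tau)$ may depend on $s$ and $t$, but it lies in a fixed compact set, on which this ratio and $C$ are continuous. Thus (7) holds, and (C1) completes the proof. $\square$

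### A.4 Proof of Theorem 2

(i) The lower bound is Theorem 1. In model (5) with $\xi=2^{1/m}-1$, let $x_t=2^{t/m}-2^{(t-1)/m}$ for $1\le t\le m$ and $x_t=0$ in the rest of the period. Each season has total one. For $1\le t\le m$ the lag window contains the whole preceding season, so
$$
\sum_{q=1}^Qx_{t-q}\ge1+\{2^{(t-1)/m}-1\}=x_t/\xi.
$$
This is (4). The seasonal average is
$$
\bar\phi=\Big(1+\frac{m-1}L\Big)m(2^{1/m}-1),
$$
which tends to $\log2$ as $L=m^2\to\infty$. Truncated geometric weights satisfy $w_q\ge(1-p)^Q/Q$. Hence (4) holds for them after multiplying $\phi_t$ by $(1-p)^{-Q}$, a factor that tends to one as $p\to0$.

(ii) Let $L=Q=2^m$, $w_1=(Q+1)/(2Q)$ and $w_q=1/(2Q)$ for $q\ge2$. Put $\phi_t=4$ and $x_t=2^t$ for $1\le t\le m$, and let both vanish in the rest of the period. For $2\le t\le m$, (4) follows from $w_1\ge1/2$. For $t=1$, the last value of the preceding season contributes at least $4\cdot2^m/(2Q)=x_1$. Finally, $\bar\phi=4m/2^m\to0$.

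(iii) Replacing $w_q$ by $w_{q_0}$ for $q<q_0$ gives a non-increasing log-concave majorant of $w$ with sum $A(w)$. Theorem 1, applied to the normalized majorant and the coefficients $A(w)\phi_t$, gives the lower bound.

For the upper bound, (4) holds with $\phi_t=x_t=1$. It also holds when $L=q_0$, $x_t$ is the indicator of multiples of $q_0$, and $\phi_t=x_t/w_{q_0}$. Since $A(w)\le1+q_0w_{q_0}$,
$$
\phi^*(w)\le\frac1{\max(1,q_0w_{q_0})}\le\frac2{A(w)}.\qquad\square
$$

### A.5 Proof of Theorem 3

(i) Take $\sigma^2=1/2$. The model is unchanged if we multiply each $\phi_t$ by $1+w_1/2$ and divide $w$ by the same number. The new coefficients have $\bar\phi\le\log2$, and the new weight vector is $W/(|W|+1/2)$ with $W=w/w_1$. We now repeat the proof of Theorem 1 with $\delta=1/2$. The ratio in Lemma 2 is $e^{C\bar\phi-z}$, which is less than one by Lemma 3(b). So (7) holds, and (C2) gives the result.

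For equal weights, apply Lemma 2 directly to the original model with $\ell=Q$ and $C=1/Q$. Every $r>0$ is admissible. If $\bar\phi<\log2$, we can choose $r$ so large that $\bar\phi<\log(1+\beta)$, and (7) follows.

(ii) Consider model (5). By (C3) it suffices to treat $Y'$ with $\sigma^2=a$. Let $T_j$ be the total of $Y'$ over the $m$ active times of period $j$. At an active time $t$, the value $Y_t'$ is at least $\xi\varepsilon_t$ times the sum of $T_{j-1}$ and the earlier values of the current season. Therefore
$$
T_j\ge(P_j-1)T_{j-1},\qquad P_j=\prod_{t\text{ active in period }j}(1+\xi\varepsilon_t),
$$
and $P_j$ is independent of $T_{j-1}$. For $\xi=(\log2)/m$,
$$
\begin{aligned}
E(P_j-1)^2&=\{(1+\xi)^2+a\xi^2\}^m-2(1+\xi)^m+1\\
&=1+\frac{(4a-2)(\log2)^2}m+O(m^{-2}).
\end{aligned}
$$
Fix $m$ such that this exceeds one. By continuity it still does so for some $\xi$ with $m\xi<\log2$. Since $ET_1^2>0$, the moments $ET_j^2$ then tend to infinity, whatever the value of $L\ge m$. As $L$ and $Q=L+m-1$ grow, $\bar\phi=\{1+(m-1)/L\}m\xi$ tends to $m\xi$. Take $\eta=(\log2-m\xi)/2$. $\square$

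### A.6 Proof of Theorem 4

Let $\gamma=(\log2)/G$ for the statement on means, and $\gamma=(\log2)/\{G(1+w_1/2)\}$ for that on second moments. Since $\rho<\gamma$, the vector $\mathbf v=\sum_{j\ge0}(\bar{\boldsymbol\Phi}/\gamma)^j\mathbf 1$ is finite and positive, with $\bar{\boldsymbol\Phi}\mathbf v\le\gamma\mathbf v$. Define $\phi_t=\sum_g(\boldsymbol\Phi_t\mathbf v)_g/v_g$. Then $\boldsymbol\Phi_t\mathbf v\le\phi_t\mathbf v$ and $\bar\phi\le G\gamma$.

Let $Y'$ be the univariate multiplicative model with these coefficients and $\sigma^2=1/2$. Choose $K$ as in (C2) for all units, and $\nu'$ such that $v_g\nu'\ge\nu_{gt}+K$ for all $g$ and $t$. Induction gives $EY_{gt}\le v_gEY_t'$. If all $a_{gt}\le1/2$, it also gives
$$
E(Y_{gt}Y_{hs})\le v_gv_hE(Y_t'Y_s').
$$
The only case not covered by the argument for (C2) is $s=t$ with $g\ne h$. There, conditional independence yields
$$
E(Y_{gt}Y_{ht})=E(\lambda_{gt}\lambda_{ht})\le v_gv_h\|\lambda_t'\|^2\le v_gv_h\|Y_t'\|^2.
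$$
Theorems 1 and 3(i), applied to $Y'$, prove the two sufficient conditions.

For sharpness, the case $G=1$ is Theorem 2(i). For $G\ge2$, take $\phi_t$ and $x_t$ from its proof. Let the units be active in cyclic order, each for $n$ consecutive periods of length $L$. The active unit has diagonal coefficient $\phi_t$. During the first of its $n$ periods it also has coefficient $\phi_t$ on the previously active unit. All other entries of $\boldsymbol\Phi_t$ are zero.

Assigning $x_t$ to the active unit and zero to the others satisfies the vector form of (4), so this model of period $GnL$ is not stationary in the mean. Every row of $\bar{\boldsymbol\Phi}$ sums to $(1+1/n)\bar\phi/G$. This number is therefore $\rho$, and it can be made arbitrarily close to $(\log2)/G$. $\square$
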